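# Split rank of $n$-step MIR and mingling inequalities: linear lower bounds for knapsack facets

Claude

*Autonomous unpublished manuscript*

**Abstract** The $n$-step mixed-integer rounding (MIR) inequalities of Kianfar and Fathi and the $n$-step mingling inequalities of Atamtürk and Kianfar are derived by a long chain of rounding steps. We ask whether a few rounds of general split cuts can replace this chain, and show that in general they cannot. Our main result concerns one knapsack constraint in $2n$ binary variables, whose coefficients come in equal pairs, have at most $3n$ bits, and are drawn at random from geometrically decreasing ranges. For a suitable right-hand side, and with probability tending to one, its $n$-step MIR facet has split rank $\Theta(n)$. For each fixed $t$, the same holds for $t$-branch split cuts and $t$-dimensional lattice cuts. When coefficients of exponential bit length are allowed, the worst-case split rank of an $n$-step MIR inequality is exactly $n$. Finally, a mingling inequality that uses the bounds of $m$ variables has split rank at most $2m$, and its rank can be $\Omega(\log m)$ even when it is a continuous cover inequality of a mixed 0–1 knapsack set.

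**Keywords** Mixed-integer rounding · Mingling · Split rank · Lattice closure · Knapsack set

**Mathematics Subject Classification** 90C11 · 90C57

## 1 Introduction

Mixed-integer rounding (MIR) applied to combinations of constraints generates the split cuts [7, 17]. Several procedures go further on a single constraint. Kianfar and Fathi [14] round $n$ times in succession and obtain the $n$-step MIR inequalities. Atamtürk and Günlük [1] bring in the upper bounds of the variables by *mingling*, which recovers the continuous cover inequalities of Marchand and Wolsey [16]. Atamtürk and Kianfar [2] combine the two ideas in the $n$-step mingling inequalities and obtain facets of the mixed-integer knapsack set for every $n$.

These facet results do not say how much the procedures add to ordinary MIR. One round of split cuts uses all integer disjunctions at once, so a few rounds might imply the whole hierarchy. Computational evidence would be consistent with this: Fukasawa and Goycoolea [12] found that exact separation of knapsack cuts added little to MIR on benchmark instances. The relevant measure is the *split rank*, the number of rounds needed to derive an inequality.

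For the related mixing inequalities with $n$ rows, Dash and Günlük [9] bound the rank by $n$, and Dey [11] gives a logarithmic lower bound. Basu, Cornuéjols and Margot [3] characterize the intersection cuts of finite rank. Cornuéjols and Li [8] exhibit polytopes in the $n$-cube with split rank $n$ and exponentially many constraints. The closest result to ours is that of Dash and Dubey [10]. They prove linear lower bounds, also for $t$-dimensional lattice cuts, for Tseitin polytopes, which have linearly many constraints and no integer point. We know of no earlier unbounded lower bound for $n$-step MIR or mingling inequalities.

In this paper we show that linear rank occurs for an $n$-step MIR facet of a single constraint. The bound holds for binary variables and $3n$-bit coefficients, with high probability in the random model of Sect. 5, and against $t$-dimensional lattice cuts for every fixed $t$. Thus a closed-form procedure on one row can deliver a facet that takes linearly many rounds of these much more general cuts. With far larger coefficients we show that not even one of the $n$ steps can be saved. We also show that mingling alone has unbounded rank.

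The lower bounds exhibit families of points that protect one another from successive closures. This method goes back to Chvátal, Cook and Hartmann [6]; see also [4, 8, 10]. The families used here, and the Diophantine argument that maintains them, are specific to the knapsack constraint.

Section 2 recalls the inequalities and closures. Section 3 gives upper bounds and introduces the knapsack sets used later. We treat large coefficients in Sect. 4, random coefficients in Sect. 5, and continuous covers in Sect. 6. Section 7 lists what remains open.

## 2 Rounding, mingling and closures: a brief review

All data are rational. Consider the set
$$K=\Big\{(x,s)\in\mathbb Z_+^{I\cup J}\times\mathbb R_+:\ \sum_{i\in I\cup J}a_ix_i+s\ge b,\ x\le u\Big\},$$
where $a_i>0$ on $I$, $a_j<0$ on $J$, and $b>0$. Each bound is a positive integer or infinite.

Given positive parameters $\alpha_1,\dots,\alpha_n$, put $r^{(0)}=r$ and $r^{(k)}=r^{(k-1)}-\alpha_k\lfloor r^{(k-1)}/\alpha_k\rfloor$. The $0$-step MIR function is the identity. The $n$-step MIR function is [2, Remark 2]
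$$\mu^n(r)=\mu'(b^{(1)})\lfloor r/\alpha_1\rfloor+\min\{\mu'(b^{(1)}),\mu'(r^{(1)})\},\tag{1}$$
where $\mu'$ is the $(n-1)$-step function for the parameters $\alpha_2,\dots,\alpha_n$ and right-hand side $b^{(1)}$. If $\alpha_k\lceil b^{(k-1)}/\alpha_k\rceil\le\alpha_{k-1}$ for $k=2,\dots,n$, then the *$n$-step MIR inequality*
$$\sum_i\mu^n(a_i)x_i+s\ge\mu^n(b)\tag{2}$$
is valid for $K$.

For mingling, choose $I^+=\{1,\dots,m\}\subseteq I$ with $a_1\ge\dots\ge a_m>b$. For $j\in J$, raise $\bar u_{1j},\bar u_{2j},\dots$ from zero one unit at a time, completing each up to $u_i$ before starting the next. Stop as soon as $a_j+\sum_ia_i\bar u_{ij}\ge0$. Let $\bar J$ be the set of $j$ for which all bounds are reached without this happening. Put $\delta_j=\min\{b,\ a_j+\sum_ia_i\bar u_{ij}\}$. With $\mu=\mu^{n-1}$, the *$n$-step mingling inequality* is
$$\mu(b)\sum_{i\in I^+}\Big[x_i-\sum_{j\in J}\bar u_{ij}x_j\Big]+\sum_{i\in I\setminus I^+}\mu(a_i)x_i+\sum_{j\in J}\mu(\delta_j)x_j+s\ge\mu(b).\tag{3}$$
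It is valid if $\alpha_k\lceil b^{(k-1)}/\alpha_k\rceil\le\alpha_{k-1}$ for $k=1,\dots,n-1$, where $\alpha_0=a_m$, or $\alpha_0=\infty$ if $m=0$ [1, 2]. The case $n=1$ is the *mingling inequality*. The case $I^+=\emptyset$ is the $(n-1)$-step MIR inequality.

Let $Q$ be a convex set in the space of $(x,s)$. A *split cut* is an inequality valid for both $Q\cap\{\gamma x\le\gamma_0\}$ and $Q\cap\{\gamma x\ge\gamma_0+1\}$, where $(\gamma,\gamma_0)$ is integral. Adding all split cuts gives the *split closure*. The *$t$-dimensional lattice closure* (see [10]) is
$$\mathrm{cl}_t(Q)=\bigcap_\Pi\operatorname{conv}\{(x,s)\in Q:\Pi x\in\mathbb Z^t\},$$
where $\Pi$ ranges over the integer matrices with $t$ rows. We write $\mathrm{cl}_t^r$ for its $r$th iterate.

The *rank* of an inequality is the least number of iterations after which it is valid, starting from the linear relaxation. The set $\mathrm{cl}_t(Q)$ lies in the split closure and in the $t$-branch split closure of Li and Richard [15]. Lower bounds for $\mathrm{cl}_t$ therefore apply to both. All iterates are convex, contain $K$, and are closed under increasing $s$.

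## 3 Upper bounds on the split rank

### 3.1 General inequalities

**Proposition 1** *Under the validity conditions above, inequality (3) has split rank at most $2m+n-1$. In particular, (2) has split rank at most $n$.*

*Proof* If $\delta_j=b$, obtain $\tilde u_{\cdot j}$ from $\bar u_{\cdot j}$ by removing the last unit, and put $\tilde\delta_j=0$. Otherwise put $\tilde u_{\cdot j}=\bar u_{\cdot j}$ and $\tilde\delta_j=\delta_j$. Define
$$y_i=x_i-\sum_{j\in J}\tilde u_{ij}x_j,\qquad Y_p=\sum_{i\le p}y_i,\qquad \sigma=s+\sum_{i\in I\setminus I^+}a_ix_i+\sum_{j\in J}\tilde\delta_jx_j.$$
In this proof, let $a_{m+1}$ denote $b$ if $n=1$ and $\alpha_1\lceil b/\alpha_1\rceil$ otherwise. For $p=0,\dots,m$ consider
$$a_{p+1}Y_p+\sum_{p<i\le m}a_iy_i+\sigma\ge b.\tag{$F_p$}$$
Since $a_j+\sum_ia_i\tilde u_{ij}\le\tilde\delta_j$, the linear relaxation satisfies $(F_0)$. We derive $(F_p)$ from $(F_{p-1})$ in two rounds. Note that $(F_{p-1})$ implies $(F_p)$ wherever $Y_p\le0$.

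Let $X_p$ be the sum of the $x_j$ for which $j\in\bar J$ or $\tilde u_{ij}>0$ for some $i>p$. On the face $X_p=0$ we have $\sigma\ge0$ and $y_i\ge0$ for $i>p$. On this face, $Y_p\ge1$ therefore also implies $(F_p)$. A convex combination lying in a face uses only points of that face. Hence, after one round, $(F_p)$ holds wherever $X_p=0$.

Every $j$ counted in $X_p$ has $\tilde u_{ij}=u_i$ for $i\le p$, so $X_p\ge1$ implies $Y_p\le0$. The split on $X_p$ now gives $(F_p)$ in the second round.

For $n=1$, $(F_m)$ is (3). For $n\ge2$, it is inequality (4) of [2]. The derivation in [2, Sect. 3] obtains (3) from it by $n-1$ applications of MIR, with only linear consequences in between. Each application is a split cut. ∎

### 3.2 A family of knapsack sets

Let $\alpha_1,\dots,\alpha_n$ be integers with $\alpha_n\ge2$ and $\alpha_{k-1}\ge2\alpha_k$. We study the constraint
$$\sum_{k=1}^n\alpha_ky_k+s\ge b:=\sum_{k=1}^n\alpha_k+1\tag{4}$$
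in two versions. In the *integer version*, $y_k\in\mathbb Z_+$ has any upper bound $u_k\ge2$. In the *binary version*, $y_k=x_{k1}+x_{k2}$ with $x_{k1},x_{k2}\in\{0,1\}$.

We have $\alpha_k-\sum_{j>k}\alpha_j\ge\alpha_n$, so $b^{(k)}=\sum_{j>k}\alpha_j+1$ and $\lceil b^{(k-1)}/\alpha_k\rceil=2$. The validity conditions hold, and by (1) the $n$-step MIR inequality is
$$\sum_{k=1}^n2^{n-k}y_k+s\ge2^n.\tag{5}$$
It is convenient to put $w_k=y_k-1$. Then (4) reads $\alpha w+s\ge1$, and (5) reads $\sum_k2^{n-k}w_k+s\ge1$.

**Lemma 1** *In both versions, (5) defines a facet and has split rank at most $n$.*

*Proof* Inequality (5) is tight at $(w,s)=(0,1)$. It is also tight at the $n$ feasible points with $s=0$ and $w=(0,\dots,0,1,-1,\dots,-1)$, and these vectors $w$ are linearly independent. In the binary version, the points with $(w,s)=(0,1)$ supply $n$ further dimensions. Hence (5) defines a facet once it is valid.

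Validity and the rank bound follow from Proposition 1, but a direct argument is short. Let $V_k=\sum_{j\le k}2^{k-j}w_j$ and consider
$$\alpha_kV_k+\sum_{j>k}\alpha_jw_j+s\ge1.$$
For $k=1$ this is (4). Passing from $k$ to $k+1$ lowers the coefficient of $V_k$ to $2\alpha_{k+1}$. The new inequality is implied by the old one if $V_k\le0$. If $V_k\ge1$, it follows from $w\ge-1$ and $s\ge0$. A final split on $V_n$ turns $\alpha_nV_n+s\ge1$ into (5). ∎

*Example 1* For $23y_1+8y_2+3y_3+s\ge35$, the three successive cuts are
$$16y_1+8y_2+3y_3+s\ge28,\qquad 12y_1+6y_2+3y_3+s\ge22,\qquad 4y_1+2y_2+y_3+s\ge8.$$

## 4 $n$-step inequalities of rank exactly $n$

We begin with the easier lower bound, in which the coefficients may be as large as we wish.

**Theorem 1** *Let $n\ge1$, and let $1/\varepsilon$ be an integer greater than $3n$. Put $\alpha_{n+1}=1$ and, for $j=n,\dots,1$,*
$$R_j=4n\alpha_{j+1}/\varepsilon,\qquad \alpha_j=R_j^{\,n}.$$
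*Let $P$ be the linear relaxation of the integer version of (4). Then some point of $\mathrm{cl}_1^{n-1}(P)$ violates (5) by more than $1-3n\varepsilon$. Consequently, (5) has split rank exactly $n$.*

*Proof* We use the coordinates $(w,z)$ with $z=1-s$. The points $(0,0)$, $(e_j,1)$ and $(-e_j,-\alpha_j)$ are feasible and have $w$ integral, so they lie in every closure. Put $\eta_{j,r}=R_j^{\,r-n}$. We claim that, for $0\le r\le n-1$ and every $S\subseteq\{1,\dots,n\}$ with $|S|=r+1$,
$$(w^S,\ 1-3r\varepsilon)\in\mathrm{cl}_1^r(P),\qquad\text{where } w^S=\sum_{j\in S}\eta_{j,r}e_j.\tag{6}$$
For $r=0$ this holds because $\alpha_j\eta_{j,0}=1$.

Let $r\ge1$, fix $\gamma\in\mathbb Z^n$, and put $z'=1-3(r-1)\varepsilon$. We first find $(w'',z'')\in\mathrm{cl}_1^{r-1}(P)$ such that
$$\gamma w''\in\mathbb Z,\qquad w''\le w^S,\qquad z''\ge z'-2\varepsilon,\tag{7}$$
and such that the negative entries of $w''$ sum to at least $-\varepsilon/2$. Let $G=\max_{j\in S}|\gamma_j|\eta_{j,r}$.

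*Case 1: $G\ge4$.* Let $j$ attain the maximum, and take $w'=w^{S\setminus\{k\}}$ for any $k\in S$. Then $|\gamma w'|\le\sum_iG/R_i\le G/4$. Consider the points
$$(1-\lambda)(w',z')+\lambda(e_j,1),\qquad 0\le\lambda\le\eta_{j,r}/2.$$
Along this segment $\gamma w$ changes by at least $G/2-G/8\ge1$, so it takes an integer value. The corresponding point has $w''\ge0$ and satisfies (7).

*Case 2: $G<4$.* Let $k$ be the largest index in $S$ with $\gamma_k\ne0$, or any index of $S$ if there is none. Take $w'=w^{S\setminus\{k\}}$ and $\kappa=\gamma w'$. Only indices $j<k$ contribute to $\kappa$, and so
$$|\kappa|\le\sum_{j<k}4/R_j\le\varepsilon/\alpha_k.$$
If $\kappa=0$, take $(w'',z'')=(w',z')$. Otherwise put $\lambda=|\kappa|/(|\kappa|+|\gamma_k|)\le\varepsilon/\alpha_k$. Mix $(w',z')$ with weight $\lambda$ on $(e_k,1)$ or on $(-e_k,-\alpha_k)$, choosing the one that makes $\gamma w''=0$. The height drops by at most $\lambda(1+\alpha_k)\le2\varepsilon$. Since $\lambda\le1/\alpha_k\le\eta_{k,r}$, we obtain (7). The only possible negative entry is $-\lambda\ge-\varepsilon/2$.

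In both cases, $\xi=w^S-(1-\varepsilon)w''$ is nonnegative. Since $\|w^S\|_1\le\varepsilon/4$, we also have $\|\xi\|_1\le\varepsilon$. The convex combination
$$(1-\varepsilon)(w'',z'')+\sum_j\xi_j(e_j,1)+(\varepsilon-\|\xi\|_1)(0,0)$$
uses only points of $\mathrm{cl}_1^{r-1}(P)$ on which $\gamma w$ is integral. It lies over $w^S$ at height at least $z'-3\varepsilon$. As $\gamma$ was arbitrary, (6) follows.

Take $r=n-1$. Since $\alpha_{j+1}\ge2^{n-j}$, the point in (6) satisfies
$$\sum_j2^{n-j}w_j+s\le\varepsilon/4+3(n-1)\varepsilon<3n\varepsilon.$$
Lemma 1 supplies the matching upper bound. ∎

*Remark 1* The proof never uses $(-e_1,-\alpha_1)$, because $k=1$ gives $\kappa=0$. We may therefore regard $w_1$ as a binary variable and use the right-hand side $b-\alpha_1$. Then (5) is the $n$-step mingling inequality with $I^+=\{1\}$ and parameters $\alpha_2,\dots,\alpha_n$, and it again has split rank exactly $n$.

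## 5 Linear rank for random 0–1 knapsack sets

The coefficients in Theorem 1 have exponentially many bits. We now show that linear rank needs neither large coefficients nor general integer variables. Put
$$A_k=2^n4^{n-k},$$
and choose the $\alpha_k$ independently and uniformly from the integers in $[A_k,2A_k)$. Every outcome satisfies the assumptions of Sect. 3.2, and every $\alpha_k$ has at most $3n$ bits.

**Theorem 2** *For every $t\ge1$ there is a constant $c_t>0$ with the following property. Let $P$ be the linear relaxation of the binary version of (4), with the random coefficients above. With probability tending to one as $n\to\infty$, the set $\mathrm{cl}_t^{\lfloor c_tn\rfloor}(P)$ contains a point with $s=0$ that violates (5) by $1-1/n$. In that event the split rank, the $t$-branch split rank and the $t$-dimensional lattice rank of the facet (5) all lie between $c_tn$ and $n$.*

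We keep most pairs $(x_{j1},x_{j2})$ at $(\frac12,\frac12)$ and answer each disjunction by disturbing a bounded number of further pairs. This could fail if an integer vector were nearly proportional to $\alpha$ on a long stretch of indices. Section 5.1 shows that random coefficients rarely allow this. Throughout, $t$ is fixed and $n$ is sufficiently large.

### 5.1 A Diophantine property of the coefficients

Put $\nu=2^{-30}$ and $\ell(p)=\lfloor\log_{16}p\rfloor$. Call an index $k\le n/2$ *good* if, for every integer $p$ with $16\le p\le n^32^{-n}\alpha_k$, at least half of the numbers
$$p\,\alpha_j/\alpha_k,\qquad k<j\le k+\ell(p),$$
have distance at least $\nu$ from $\mathbb Z$. These indices exist, since $\ell(p)\le(n-k)/2+\log_{16}(2n^3)\le n-k$.

**Lemma 2** *With probability tending to one, at least $3n/8$ indices are good.*

*Proof* Condition on $\alpha_k$, fix $p$, and write $\ell=\ell(p)$ and $g=p/\alpha_k$. Then $g\le\nu$, and $gA_j\ge16^\ell4^{-\ell}/2\ge2$ for $k<j\le k+\ell$.

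The possible values of $g\alpha_j$ form a progression with $A_j$ terms and step $g$. This progression meets at most $gA_j+2$ of the intervals $(i-\nu,i+\nu)$, $i\in\mathbb Z$. Each such interval contains at most $3\nu/g$ terms. Hence $g\alpha_j$ is closer than $\nu$ to $\mathbb Z$ with probability at most $6\nu$.

These events are independent for different $j$. The probability that some $p$ with $\ell(p)=\ell$ violates the condition is therefore at most
$$16^{\ell+1}\,2^\ell\,(6\nu)^{\ell/2}\le16\cdot2^{-8\ell}.$$
By a union bound, with probability tending to one no index has a violation with $\ell>\sqrt n$.

Let $Z$ count the indices having a violation with $\ell\le\sqrt n$. Its expectation is at most $(n/2)(16/255)<n/30$. The event for $k$ depends only on $\alpha_k,\dots,\alpha_{k+\lfloor\sqrt n\rfloor}$, so $Z$ has variance $O(n^{3/2})$. Chebyshev's inequality gives $Z\le n/10$ with probability tending to one. ∎

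From now on we fix coefficients with at least $3n/8$ good indices.

### 5.2 Narrow integer directions

We use the flatness theorem of Khinchine (see [13]) in the following form. There is a constant $W=W(t)\ge1$ such that a compact convex set in dimension at most $t$ contains an integer point whenever its width in every nonzero integer direction is at least $W$. Define
$$q=\lceil8W/\nu\rceil,\qquad E=2q\cdot9^t,\qquad B=E+2q+t+3,\qquad \tau=\frac{2^n}{4n^2}.$$

Let $D\subseteq\{1,\dots,n\}$ and $k\notin D$. The set $D$ will record the pairs already disturbed. The available moves form the symmetric polytope $C(k,D)$ of all $d\in\mathbb R^{2n}$ satisfying
$$d_{j1}=d_{j2}=0\ \ (j\in D),\qquad d_{j1}+d_{j2}=0\ \ (j<k),$$
$$\|d\|_\infty\le\tfrac18,\qquad \|d\|_1\le\tfrac q4,\qquad \Big|\sum_j\alpha_j(d_{j1}+d_{j2})\Big|\le\tau.$$
For $\gamma\in\mathbb R^{2n}$ put
$$S(\gamma)=\{j\notin D:\ \gamma_{j1}\ne\gamma_{j2},\ \text{ or }\ j\ge k\text{ and }\gamma_{j1}\neq0\}.$$
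Call $\gamma$ *trivial* if $S(\gamma)=\emptyset$, and *narrow* if $\gamma d<W$ for all $d\in C(k,D)$. The trivial vectors form a linear space and vanish on $C(k,D)$. They remain trivial when $D$ or $k$ increases.

**Lemma 3** *Let $k\notin D$ be good, and let $e\ge0$ satisfy $|D\cap(k,k+\ell]|\le\ell/4+e$ for all $\ell\ge1$. Then every narrow $\gamma\in\mathbb Z^{2n}$ has $|S(\gamma)|\le11q+8e$.*

*Proof* We may assume $p:=\gamma_{k1}\ge0$. Put $g=p/\alpha_k$ and $\epsilon_j=\gamma_{j1}-g\alpha_j$. Three kinds of moves restrict $\gamma$.

(i) Fewer than $q$ indices $j\notin D$ have $\gamma_{j1}\ne\gamma_{j2}$. Otherwise, add $q$ of the vectors $\pm\frac18(e_{j1}-e_{j2})$ with suitable signs. Their sum $d$ lies in $C(k,D)$ and has $\gamma d\ge q/8\ge W$.

(ii) Fewer than $q$ indices $j\notin D$ with $j>k$ have $|\epsilon_j|\ge\nu$. Otherwise, sum over $q$ of them to form
$$d=\tfrac18\sum_j\operatorname{sign}(\epsilon_j)\Big(e_{j1}-\frac{\alpha_j}{\alpha_k}e_{k1}\Big).$$
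Since $\sum_{j>k}\alpha_j<\alpha_k$, this vector lies in $C(k,D)$. It has $\gamma d\ge q\nu/8\ge W$.

(iii) The vector $(\tau/\alpha_k)e_{k1}$ lies in $C(k,D)$. Hence $g<W/\tau\le n^32^{-n}$.

Let $\ell=\ell(p)$ if $p\ge16$, and $\ell=0$ otherwise. By (iii) and the goodness of $k$, at least $\ell/2$ indices in $(k,k+\ell]$ have $|\epsilon_j|\ge\nu$. At most $\ell/4+e$ of them belong to $D$. Thus (ii) gives $\ell<4(q+e)$.

For $j\ge k+2\ell+3$ we have
$$0\le g\alpha_j<2\cdot16^{\ell+1}4^{-2\ell-3}=\tfrac12.$$
For these $j$, the condition $\gamma_{j1}\ne0$ forces $|\epsilon_j|>\frac12$. By (ii), this occurs for fewer than $q$ indices outside $D$. Together with (i),
$$|S(\gamma)|\le2q+2\ell+3\le11q+8e.\qquad∎$$

Call a good index $k$ *admissible for $D$* if $k\notin D$ and $|D\cap(k,k+\ell]|\le\ell/4$ for all $\ell\ge1$. Enlarging $D$ can only shrink the set of admissible indices.

**Lemma 4** *At least $3n/8-5|D|$ indices are admissible for $D$.*

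*Proof* Take the smallest $k$ that violates the density condition, say with length $\ell$. Mark $[k,k+\ell)$ and repeat among the indices at least $k+\ell$. All violating indices get marked. The intervals $(k,k+\ell]$ chosen in this way are disjoint, and each contains more than $\ell/4$ elements of $D$. Hence at most $4|D|$ indices are marked. The elements of $D$ exclude at most $|D|$ more. ∎

### 5.3 Surviving one round

A triple $(x,D,L)$, with $x\in[0,1]^{2n}$, $D\subseteq\{1,\dots,n\}$ and $1\le L\le n$, is an *$i$-state* if the following hold:

(a) $x_{j1}=x_{j2}=\frac12$ for $j\notin D$, and $x_{j1}+x_{j2}=1$ for $j<L$;

(b) $\alpha w\ge2^n/n-2i\tau$, where $w_j=x_{j1}+x_{j2}-1$;

(c) $|D|\le1+iB$, and at most $iB$ indices admissible for $D$ are at least $L$.

**Lemma 5** *Let $(x,D,L)$ be an $i$-state with $i\le n/(20B)$, and let $\Pi\in\mathbb Z^{t\times2n}$. Then $x$ is a convex combination of points $x''$ that belong to $(i+1)$-states and satisfy $\Pi x''\in\mathbb Z^t$.*

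*Proof* By Lemma 4 and (c), the number of admissible indices not exceeding $L-3$ is at least
$$3n/8-5(1+iB)-iB-2\ge E+1.$$
Call the largest $E+1$ of them *candidates*.

*Step 1: removing the narrow directions.* Start with $D'=D$, and always let $k$ be the smallest candidate outside $D'$. If some integer combination $\gamma$ of the rows of $\Pi$ is narrow but not trivial with respect to $(k,D')$, add $S(\gamma)$ to $D'$ and repeat.

Each repetition makes $\gamma$ trivial, and so increases the dimension of the space $\{\lambda\in\mathbb R^t:\lambda\Pi\text{ is trivial}\}$. There are therefore at most $t$ repetitions. If $e=|D'\setminus D|$ before a repetition, then Lemma 3 bounds this number by $9e+11q$ afterwards. Thus $e\le E$ throughout, and a candidate is always available. At the end, every narrow integer combination of the rows is trivial. Write $C=C(k,D')$.

*Step 2: rounding the disturbed pairs.* Express $x$ as a convex combination of points that are binary on the pairs in $D'$ and agree with $x$ elsewhere. For $j<L$, use only $(1,0)$ and $(0,1)$, as (a) permits. At each of these points, $\alpha w$ has changed by at most
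$$2\sum_{j\ge L}\alpha_j<\tfrac{16}3A_L\le\alpha_k/12,$$
because $k\le L-3$. Restore the original value of $\alpha w$ by adjusting $x_{k1}$. The adjustments have size at most $\frac1{12}$ and average to zero. Hence $x$ is a convex combination of the adjusted points, and it suffices to treat one of them, say $x'$.

If $\gamma$ is integral and trivial, then $\gamma x'\in\mathbb Z$. Indeed, the pairs in $D'$ are binary. Any other pair contributes $\gamma_{j1}$ if $j<k$ and zero if $j\ge k$.

*Step 3: making $\Pi x$ integral.* The integer vectors $\lambda$ for which $\lambda\Pi$ is trivial are the integer points of a linear space. After a unimodular row transformation, we may assume that they are generated by the first few unit vectors. The corresponding rows of $\Pi$ are integral on $x'+2C$. No nonzero integer combination of the remaining rows is narrow. By the flatness theorem, for each $c\in C$ there is then a $c'\in C$ with $\Pi(x'+c+c')\in\mathbb Z^t$.

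Let $M=\{d\in2C:\Pi(x'+d)\in\mathbb Z^t\}$. Given a linear function $\varphi$, choose $c$ to minimize $\varphi$ on $C$. By the symmetry of $C$, the resulting point $c+c'\in M$ satisfies $\varphi(c+c')\le0$. Thus no hyperplane strictly separates $0$ from the compact set $M$, and $0\in\operatorname{conv}M$.

*Step 4: using few pairs.* Divide $M$ into polytopes by fixing $\Pi d$ and an orthant. Then $0$ is a convex combination of vertices of these polytopes. Use one variable for each pair $j<k$ outside $D'$, and two for each other pair outside $D'$.

Apart from variable bounds, at most $t+2$ constraints are tight at a vertex. So at most $t+2$ variables differ from both $0$ and $\pm\frac14$. Since $\|d\|_1\le q/2$, at most $2q$ variables equal $\pm\frac14$. Each vertex $d$ therefore involves at most $2q+t+2$ pairs.

For such a vertex put $x''=x'+d$. Let $D''$ consist of $D'$, the index $k$, and the pairs involved in $d$. We check that $(x'',D'',k)$ is an $(i+1)$-state.

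The coordinates of $x''$ outside $D'$ lie within $\frac1{12}+\frac14$ of $\frac12$, so $x''\in[0,1]^{2n}$. Condition (a) holds by construction. The value $\alpha w$ has dropped by at most $2\tau$, which gives (b). We have $|D''\setminus D|\le E+1+2q+t+2=B$. Finally, an index in $[k,L)$ that is admissible for $D''$ is a candidate or one of $L-1,L-2$. There are at most $E+3\le B$ such indices, which gives (c). ∎

*Proof of Theorem 2* Put $c_t=1/(20B)$ and $r=\lfloor c_tn\rfloor$. Every $r$-state has $\alpha w\ge2^n/(2n)\ge1$, so its point $(x,0)$ lies in $P$. By Lemma 5 and downward induction on $i$, every $i$-state has $(x,0)\in\mathrm{cl}_t^{r-i}(P)$.

Let $x$ have all coordinates equal to $\frac12$, except $x_{n1}=\frac12+\frac1n$. Then $(x,\{n\},n)$ is a $0$-state. The left-hand side of (5) at $(x,0)$ is $2^n-1+1/n$. This proves the lower bounds, and Lemma 1 gives the upper bound. ∎

*Remark 2* Every point in this proof has $s=0$. The same bounds therefore hold for the inequality $\sum_k2^{n-k}y_k\ge2^n$ over the pure 0–1 knapsack set obtained by deleting $s$. They also hold for the integer version of (4), since a disjunction on $y$ is a disjunction on $x$.

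## 6 Mingling and continuous cover inequalities

We now turn to the other ingredient of (3) and take $n=1$. Let $\rho\ge0$ be an integer, and put
$$m=2\cdot4^\rho,\qquad \theta=\frac1{4m},\qquad R=2\theta^{-2\rho},\qquad b=R^m,\qquad h_i=R^{m-i},\qquad a_i=b+h_i.$$
Consider the mixed 0–1 knapsack set
$$\sum_{i=1}^ma_ix_i-\sum_{j=1}^m(a_1+\dots+a_j)v_j+s\ge b,\qquad x,v\in\{0,1\}^m,\quad s\ge0.\tag{8}$$
Its coefficients have $O(m\log^2m)$ bits. With $I^+=\{1,\dots,m\}$ and $y_i=x_i-\sum_{j\ge i}v_j$, the mingling inequality is
$$b\sum_{i=1}^my_i+s\ge b.\tag{9}$$
After complementing $x$, this is the continuous cover inequality of [16] for the cover $\{1,\dots,m\}$.

**Theorem 3** *Inequality (9) defines a facet of the convex hull of (8). Its split rank is greater than $\log_4(m/2)$ and at most $2m$.*

The proof keeps a violated point above the center of a face, as in [7]. It also shrinks an index set by a constant factor in each round, in the spirit of [11].

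*Proof* The upper bound is Proposition 1. Let $z=b-b\sum_iy_i-s$ be the violation of (9). Apart from the bounds, the linear relaxation $P$ is
$$z\le\sum_ih_iy_i,\qquad z\le b\Big(1-\sum_iy_i\Big).$$
Let $p_j$ be the point $(x,v)$ with $x_1=\dots=x_j=v_j=1$ and all other entries zero, and let $p_0=0$. Write $e_i$ for the unit vector of $x_i$. The points $p_j$ and $p_j+e_i$, for $i>j$, are feasible with $z=0$. The point $p_i-e_i$ is feasible with $z=-h_i$. The $2m+1$ points $p_0,\dots,p_m,e_1,\dots,e_m$ are affinely independent, so (9) defines a facet.

For $S\subseteq\{1,\dots,m\}$ put $S^-=S\setminus\{\min S\}$. Let $T(S)$ be the simplex with vertices $p_j$ for $j\in S$ and $p_{\min S}+e_i$ for $i\in S^-$. Let $o(S)$ be its barycenter. Its affine hull $H(S)$ consists of the points for which $v$ is supported on $S$, $\sum_jv_j=1$, and $y$ is supported on $S^-$.

Suppose that $p\in H(S)$ has $v\ge0$ and $\|y\|_1\le1$. Its barycentric coordinates are $y_i$ and $v_i$ for $i\in S^-$, together with $v_{\min S}-\sum_iy_i$. All of them are at most $2$. Since $T(S)$ has fewer than $2m$ vertices,
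$$o(S)\in\theta p+(1-\theta)T(S).\tag{10}$$

We claim that, for $0\le r\le\rho$ and $|S|=2\cdot4^r$,
$$\big(o(S),\ z=\theta^{2r+2}h_{\max S}\big)\in\mathrm{cl}_1^r(P).\tag{11}$$
For $r=0$ and $S=\{j,i\}$ with $j<i$, the point $p_j+e_i/2$ is in $P$ at height $h_i/2$. The claim follows from (10).

Let $r\ge1$, and fix an integer vector $\gamma$. By (10), it suffices to find a point of $\mathrm{cl}_1^{r-1}(P)$ at height at least $\frac12\theta^{2r}h_{\max S}$ over some $p\in H(S)$ with $v\ge0$, $\|y\|_1\le1$ and $\gamma p\in\mathbb Z$.

Suppose first that two of the integers $\gamma p_j$, $j\in S$, differ by at least $2$. Take any $S_1\subset S$ of size $|S|/4$. Average the point given by (11) for $S_1$ with each of the two points $p_j$. The two averages have the required height, and their $\gamma$-values differ by at least $1$. A point between them has the required properties.

Otherwise, $\gamma p_j$ is constant on a subset of $S$ of size $|S|/2$. Let $S_1$ and $S_2$ consist of the smaller and the larger half of these indices. If $\gamma e_i=0$ for all $i\in S_2^-$, then $\gamma\,o(S_2)$ is an integer, and we use (11) for $S_2$.

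If not, choose $i\in S_2^-$ with $\gamma e_i\ne0$. The points $p_{\min S_2}+e_i$ and $p_i-e_i$ have $\gamma$-values differing by at least $2$. Average each of them with the point given by (11) for $S_1$. Since $h_{\max S_1}\ge Rh_i$, both averages have height at least
$$\tfrac12\big(\theta^{2r}h_{\max S_1}-h_i\big)\ge\tfrac12h_i\ge\tfrac12h_{\max S}.$$
Again a point between them has the required properties. This proves (11), and the case $r=\rho$ proves the theorem. ∎

## 7 Concluding remarks

The $n$-step inequalities cannot in general be replaced by $o(n)$ rounds of split cuts, or of lattice cuts of fixed dimension. This already holds for one 0–1 constraint of polynomial encoding length. It is a statement about the depth of a derivation, since Lemma 1 uses only $n$ cuts in total. It does not predict how much of an integrality gap these cuts close in computation.

Three questions remain open. First, the constants $c_t$ in our proof are very small, and we do not know whether rank exactly $n$ is possible with coefficients of polynomial bit length. Second, our bounds for mingling alone, $\Omega(\log m)$ and $2m$, do not match. Third, Theorem 2 relies on random coefficients, and we have no explicit sequence of polynomial bit length for which (5) has linear rank. Our lower bounds let the dimension grow; in fixed dimension, Bhardwaj and Narayanan [5] show that pure-integer split rank is polynomial in the input length.
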